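# Sharp convergence rates of two Gibbs samplers for Dirichlet process mixtures with a finite best fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the random-scan Gibbs samplers of Escobar and of MacEachern for a Dirichlet process mixture of a smooth kernel on a compact convex subset of $\mathbf R^d$. The $n$ observations are i.i.d. Their law is either a finite mixture of the kernel, or has a finite and nondegenerate best approximation by such mixtures. That mixture is assumed strongly identifiable, with interior atoms. We prove that Escobar's sampler has relaxation time and warm-start mixing time of exact order $n^{1+d/2}$ sweeps. From warm starts, MacEachern's sampler needs order $\sqrt n$ sweeps in the first case and a bounded number in the second.

*Key words and phrases:* Dirichlet process, Gibbs sampler, mixing time, Poincaré inequality.

## 1 Introduction.

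A Dirichlet process mixture treats the data as a sample from $f(x\mid G)=\int f(x\mid\theta)\,G(d\theta)$, with a Dirichlet process prior on $G$. The posterior is commonly explored by integrating out $G$ and applying Gibbs sampling to the latent parameters $\theta_1,\dots,\theta_n$. The sampler of Escobar (1994), algorithm A below, changes one $\theta_i$ at a time. That of MacEachern (1994) and Bush and MacEachern (1996), algorithm B, also redraws the value shared by each cluster. The second is generally believed to be much faster (see Neal, 2000). We ask by how much.

Petrone, Roberts and Rosenthal (1998) proved that both chains are uniformly ergodic when the kernel is bounded. Their bound grows at least exponentially in $n$, and it is the same for the two algorithms. They obtained a polynomial bound only for a constant likelihood.

Later quantitative work mostly concerns a fixed number of components. It includes slow-mixing examples (Tosh and Dasgupta, 2014), polynomial bounds for a specially designed sampler (Mou et al., 2019), and mean-field regimes (Jonasson, 2026). Closest to our question is the scaling limit of Ascolani, Manildo and Zanella (2025), which gives a time scale of $n$ sweeps, again for a constant likelihood. We have not found a quantitative separation of A from B in the literature.

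Our results (Section 3) concern random scans, a smooth kernel, a compact $d$-dimensional parameter set, and i.i.d. data whose best-fitting mixing distribution has finitely many interior atoms. The precise conditions, which include identifiability and nondegeneracy, are (H1)–(H3). Under them, the numbers of sweeps needed from a warm start have the following exact orders (Theorem 3).

| | Algorithm A | Algorithm B |
|---|---|---|
| well-specified kernel | $n^{1+d/2}$ | $n^{1/2}$ |
| misspecified kernel | $n^{1+d/2}$ | $1$ |

The main result, Theorem 2, is that $n^{1+d/2}$ is also the order of the full relaxation time of A. Thus no part of the state space is a worse trap, and the exponent depends neither on the number of components nor on the prior mass. It follows that $O(n^{2+d/2}\log n)$ sweeps suffice from every start.

Theorem 1 bounds the ratio of the two relaxation times without any model for the data. For a normal kernel and data in the parameter set, this ratio is always $O(n^{1+d/2})$. Normal and binomial kernels are treated in Section 4.

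The exponent has a reading familiar from population genetics. Algorithm A can move a large cluster only by replacing it. A fresh value falls within $n^{-1/2}$ of the right place once in $n^{d/2}$ sweeps. Like a neutral mutation, it then takes over with probability about $1/n$.

## 2 The Markov chains.

Let $\Theta\subset\mathbf R^d$ be compact and convex, with nonempty interior. Let $G_0$ have a density on $\Theta$ which is bounded above and away from zero. Fix $M>0$ and put $\alpha=MG_0$. The model is $G\sim\mathcal D(\alpha)$, $\theta_i\mid G\sim G$ and $x_i\mid\theta_i\sim f(\cdot\mid\theta_i)$, independently for $i=1,\dots,n$, where $n\ge2$. Write $f_i=f(x_i\mid\cdot)$ and $f_I=\prod_{i\in I}f_i$.

The ties among the $\theta_i$ divide $\{1,\dots,n\}$ into clusters, and this partition is called the *configuration*. On a configuration $\mathcal C$ with cluster values $\xi_I$, the posterior $\pi$ is, up to one overall constant,
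$$\prod_{I\in\mathcal C}(|I|-1)!\,f_I(\xi_I)\,\alpha(d\xi_I).\tag{1}$$

**Algorithm A.** An update picks $i$ uniformly and redraws $\theta_i$ from the law proportional to $f_i\,d\alpha_i$, where $\alpha_i=\alpha+\sum_{l\ne i}\delta_{\theta_l}$. Call this kernel $P$. A *sweep* is $A=P^n$.

**Algorithm B.** After each sweep of A, all cluster values are redrawn independently, $\xi_I$ from the law proportional to $f_I\,d\alpha$. Call this last step $R$. A sweep is $B=AR$.

On $L^2(\pi)$, $P$ is an average of orthogonal projections, and $R$ is the projection onto functions of the configuration. Put
$$\mathcal E(h)=\langle h,(1-A)h\rangle,\qquad T_A=\sup_h\frac{\operatorname{Var}_\pi h}{\mathcal E(h)},\qquad T_B=\sup_{h=Rh}\frac{\operatorname{Var}_\pi h}{\mathcal E(h)}.$$
Then $T_A$ is the relaxation time of A. Likewise $T_B$ is that of the reversible chain $RAR$, which the configuration follows under B.

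Let $\tau_A(W,\omega)$ be the least $t$ such that $\|\nu A^t-\pi\|\le\omega$ in total variation for every initial law $\nu\le W\pi$. Define $\tau_B(W,\omega)$ in the same way. For such $\nu$ we have $\|\nu A^t-\pi\|\le\sqrt W e^{-t/T_A}$.

## 3 Results.

The proofs compare quadratic forms along paths, in the manner of Diaconis and Stroock (1991). We often use the Efron–Stein inequality: the variance of a function of independent variables is at most the sum of its expected conditional variances given all variables but one.

Put $\mathcal L=n(1-P)$, so that $\langle h,\mathcal Lh\rangle=\sum_i\mathbf E\operatorname{Var}(h\mid\theta_{-i})$. On $[0,n]$ we have $x/(1+x)\le1-(1-x/n)^n\le x$. Hence $\mathcal E(h)\le\langle h,\mathcal Lh\rangle$. Moreover $x/(1+x)$ is operator monotone, and is at least $x/2$ on $[0,1]$. So, for self-adjoint $V$ and $K\geq1$,
$$0\le V\le1,\quad V\le K\mathcal L\quad\Longrightarrow\quad\langle h,Vh\rangle\le2K\,\mathcal E(h).\tag{2}$$

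We begin with a limit on what the step $R$ can gain.

**Theorem 1** *Suppose that $0<f_i(\theta)\le\kappa f_i(\theta')$ for all $i,\theta,\theta'$, and let $S=\max_I\sup_\xi f_I(\xi)/\int f_I\,dG_0$. Then*
$$T_B\le T_A\le8K\,T_B,\qquad K=\kappa^2S\,(M+n-1)/M.$$

**Proof.** The first inequality is immediate. For the second we show that $1-R\le K\mathcal L$, omitting the normalising constant of (1) throughout.

Apply Efron–Stein to the cluster values. It bounds $\|h-Rh\|^2$ by half the sum, over $\mathcal C$ and $I\in\mathcal C$, of the integral of
$$\frac SM\,(|I|-1)!\,\min\{f_I(\xi),f_I(\xi')\}\,(h_\xi-h_{\xi'})^2\,\alpha(d\xi)\alpha(d\xi')$$
against the factors of (1) for the other clusters. Here $h_\xi$ is the value of $h$ when $\xi_I=\xi$.

Put $f_i^t=(1-t)f_i(\xi)+tf_i(\xi')$. Under $\mathbf E_t$, let each $i\in I$ independently take the value $\xi'$ with probability $p_i=tf_i(\xi')/f_i^t$, and $\xi$ otherwise. Let $\partial_ih$ be the change in $h$ when $i$ switches. Since $\int_0^1\dot p_i\,dt=1$, Cauchy–Schwarz gives
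$$(h_\xi-h_{\xi'})^2\le|I|\sum_{i\in I}\int_0^1\dot p_i\,\mathbf E_t(\partial_ih)^2\,dt.$$
By log-concavity, $\min\{f_I(\xi),f_I(\xi')\}\le\prod_{l\in I}f_l^t$. Also $\dot p_if_i^t\le\sup f_i$. Evaluating a beta integral, we get
$$(|I|-1)!\min\{f_I(\xi),f_I(\xi')\}(h_\xi-h_{\xi'})^2\le\sum_{i\in I}\sup f_i\sum_{I'\sqcup I''=I\setminus\{i\}}|I'|!\,|I''|!\,f_{I'}(\xi)f_{I''}(\xi')(\partial_ih)^2.$$

Let $\pi_{-i}$ be the measure (1) for the observations other than $x_i$. Summing,
$$\|h-Rh\|^2\le\frac S{2M}\sum_i\sup f_i\iiint(\partial_ih)^2\,\alpha_i(d\xi)\,\alpha_i(d\xi')\,d\pi_{-i}.$$
Now $2\mathbf E\operatorname{Var}(h\mid\theta_{-i})$ is the same triple integral with the weight $f_i(\xi)f_i(\xi')/\int f_i\,d\alpha_i$ inserted. This weight is at least $\sup f_i/\{\kappa^2(M+n-1)\}$. Thus $1-R\le K\mathcal L$.

By (2), $\|h-Rh\|^2\le2K\mathcal E(h)$, and so $\mathcal E(Rh)\le2\mathcal E(h)+2\|h-Rh\|^2\le6K\mathcal E(h)$. Finally $\operatorname{Var}_\pi h\le\|h-Rh\|^2+T_B\,\mathcal E(Rh)$ and $T_B\ge1$. $\diamond$

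To obtain exact rates, let the data be i.i.d. from a law $F$. Let $G^*=\sum_{j=1}^kw_j\delta_{\theta_j^*}$ be a probability measure with positive weights and distinct atoms interior to $\Theta$. Let $\Theta_1,\dots,\Theta_k$ be the Voronoi regions of the atoms, and $\rho(\theta)=\min_j|\theta-\theta_j^*|$. For a finite measure $\mu$, write $|\mu|$ for its mass and $\mu(\phi)=\int\phi\,d\mu$. Put
$$\Delta(\mu)=\sum_j\Big(|\mu(\Theta_j)-w_j|+\Big|\int_{\Theta_j}(\theta-\theta_j^*)\,d\mu\Big|\Big),\qquad s(\mu)=\mu(\rho^2),$$
$$\psi(\theta)=1-\int\frac{f(x\mid\theta)}{f(x\mid G^*)}\,F(dx).$$
We assume the following.

**(H1)** $f(x\mid\cdot)$ is positive and $C^{d+4}$ on $\Theta$, and $U(x)=\|f(x\mid\cdot)\|_{C^{d+4}}/\min_\theta f(x\mid\theta)$ satisfies $\int U^2dF<\infty$.

**(H2)** Either $\psi\equiv0$, in which case we set $p=1$, or $\psi\ge c\rho^2$ for some $c>0$, in which case we set $p=2$.

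**(H3)** For some $c>0$ and all probability measures $G$ on $\Theta$,
$$\int\log\frac{f(x\mid G^*)}{f(x\mid G)}\,F(dx)\ge c\,\{\Delta(G)+s(G)\}^2.$$

If $F$ has density $f(\cdot\mid G^*)$, then $p=1$. In general, $\psi\ge0$ is the condition for $G^*$ to give the best fit (Lindsay, 1983), and $p=2$ is its nondegenerate form under misspecification. Since $G^*(\psi)=0$, in both cases $\psi\le C\rho^2$ and $|\nabla\psi|\le C\rho$. Condition (H3) is a form of strong identifiability (cf. Chen, 1995).

**Theorem 2** *Assume (H1)–(H3), and let $\delta>0$. There are $c,C>0$ such that, for all large $n$, with probability at least $1-\delta$ over the data,*
$$c\,n^{1+d/2}\le T_A\le C\,n^{1+d/2}.$$
*On the same event, $\|\nu A^t-\pi\|\le2^{-\lfloor t/t_n\rfloor}$ for every initial law $\nu$ and every $t$, where $t_n=\lceil Cn^{2+d/2}\log n\rceil$.*

The proof needs some preparation and four lemmas. Constants may depend on the model, on $F$ and on $\delta$, but not on $n$. Put
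$$r=n^{-1/2},\qquad N(\mu)=\Delta(\mu)+s(\mu)^{1/p}.$$

We first restore the mixing measure, in unnormalised form. Let $\mathbb L$ be the image of $z^{M-1}dz\times\mathcal D(\alpha)$ under $(z,G)\mapsto\mu=zG$. Then $e^{-|\mu|}\mathbb L$ is proportional to the law of a gamma process. The Mecke formula (Last and Penrose, 2017) gives, for $\Phi\ge0$,
$$\iint\Phi(\mu,\xi)\,\mu(d\xi)\,\mathbb L(d\mu)=\iint\!\!\int_0^\infty\Phi(\mu+z\delta_\xi,\xi)\,dz\,\alpha(d\xi)\,\mathbb L(d\mu).\tag{3}$$
Define a concave function $\ell$ and a probability measure $\Pi$ by
$$\ell(\mu)=\sum_i\log\frac{\mu(f_i)}{G^*(f_i)}-n(|\mu|-1),\qquad\Pi=Z^{-1}e^{\ell}\,\mathbb L.$$

Under $\Pi$, $\mu/|\mu|$ has the posterior law of $G$. It is independent of $n|\mu|$, which is gamma with shape $n+M$. If the $\theta_i$ are drawn independently from $f_i\,d\mu/\mu(f_i)$, their joint law is $\pi$. Given them, $n\mu$ is a gamma process with parameter $\alpha+\sum_i\delta_{\theta_i}$.

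The derivative of $\ell$ in a direction $\sigma$ is $n\sigma(D_\mu)$, where $D_\mu=n^{-1}\sum_if_i/\mu(f_i)-1$. Let $\|\cdot\|_*$ be the norm dual to that of $C^3(\Theta)$. By Taylor's theorem, $\|\mu-G^*\|_*\le C\{\Delta(\mu)+s(\mu)\}\le CN(\mu)$ when $|\mu|\le2$.

**Lemma 1** *For large $n$, with probability at least $1-\delta$, we have $\sum_iU(x_i)^2\le Cn$ and, for all $\mu,\nu$ with masses in $[1/2,2]$,*
$$\|D_\mu\|_{C^3}\le C,\qquad\|D_\mu-D_\nu\|_{C^3}\le C\|\mu-\nu\|_*,\tag{4}$$
$$|\ell(\mu)-\ell(\nu)|\le n|(\mu-\nu)(\psi)|+Cn\epsilon\|\mu-\nu\|_*\quad\text{if }N(\mu),N(\nu),r\le\epsilon,\tag{5}$$
$$-CnN(\mu)^2-C\le\ell(\mu)\le-cnN(\mu)^2+C.\tag{6}$$

**Proof.** The first claim is the law of large numbers, and (4) follows from it directly.

The function $D_{G^*}+\psi$ is an average of centred i.i.d. terms, so its squared $H^{d+4}$ norm has mean $O(1/n)$. By Sobolev embedding and Markov's inequality, $\|D_{G^*}+\psi\|_{C^3}\le Cr$ with probability at least $1-\delta/2$. With (4), this gives $\|D+\psi\|_{C^3}\le C\epsilon$ along the segment from $\mu$ to $\nu$, which proves (5). Taking $\nu=G^*$ gives the lower bound in (6), because $\mu(\psi)\le CN(\mu)^2$.

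The left side of (H3) is at least $G(\psi)$, as $\log y\le y-1$. So it is at least $cN(G)^2$ for either value of $p$. Adding the term $|\mu|-1-\log|\mu|$, we get $\mathbf E\ell(\mu)\le-cnN(\mu)^2$.

The function $\ell-\mathbf E\ell$ vanishes at $G^*$, and its derivative there is at most $C\sqrt n\|\sigma\|_*$. Its second derivative is $o_P(n)\|\sigma\|_*^2$, uniformly. This is the uniform law of large numbers for $\sigma(f_i)^2/\mu(f_i)^2$. That function is continuous and dominated by $4U(x_i)^2$ on the weak-$*$ compact metrisable set $\{\|\sigma\|_*\le1,\ 1/2\le|\mu|\le2\}$. Taylor's theorem now gives the upper bound in (6). $\diamond$

From now on the data lie in this event.

Next we cut $\Theta$ into finitely many cells, using a small constant $\eta$ which Lemma 3 will fix. For $j\le k$, let $V_j$ be the ball of radius $\eta^2$ about $\theta_j^*$. Up to a null set, divide the rest into cells $V_l$, $l>k$, of positive volume and diameter at most $\eta^2$, each inside one Voronoi region. For small $\eta$, every $\beta_l=\alpha(V_l)$ is at most $1/4$.

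Write $\mu|_{V_l}=u_lG_l$, and call $u_l$ the *mass* and the probability measure $G_l$ the *shape* of the cell. Then $\mathbb L\propto\prod_lu_l^{\beta_l-1}du_l\,\mathcal D_l(dG_l)$, where $\mathcal D_l=\mathcal D(\alpha|_{V_l})$. The stick-breaking construction (Sethuraman, 1994) gives
$$\iint\Phi(G,\xi)\,G(d\xi)\,\mathcal D_l(dG)=\int\!\!\int_{V_l}\!\int_0^1\Phi\big((1-t)G+t\delta_\xi,\xi\big)(1-t)^{\beta_l-1}dt\,\alpha(d\xi)\,\mathcal D_l(dG).\tag{7}$$

For small $\epsilon$ we use two neighbourhoods of $G^*$.

* The box $\mathcal B(\epsilon)$ is defined by $|u_j-w_j|\le\epsilon$, $|\int(\theta-\theta_j^*)\,dG_j|\le\epsilon$ and $s(G_j)\le\epsilon^p$ for $j\le k$, together with $u_l\le\epsilon^p$ for $l>k$.
* The set $\mathcal T(\epsilon)$ consists of the measures $\sum_{j\le k}z_j\delta_{\xi_j}+\mu'$ with $|z_j-w_j|\le\epsilon$, $|\xi_j-\theta_j^*|\le\epsilon$, and $\mu'(V_l)\le\epsilon^p$ for all $l$.

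There is a constant $b=b(\eta)$ such that $\{N\le\epsilon\}\subset\mathcal B(b\epsilon)$, while $N\le b\epsilon$ on $\mathcal B(\epsilon)$ and on $\mathcal T(\epsilon)$. On both sets $\mathbb L$ is a product measure. On $\mathcal T(\epsilon)$ it is $\prod_jz_j^{-1}dz_j\,\alpha(d\xi_j)\times\mathbb L(d\mu')$, by (3). Hence
$$\mathbb L(\mathcal T(\epsilon))\asymp\epsilon^\gamma,\qquad\gamma=k(d+1)+pM.$$

The next lemma describes the posterior. For related results in the well-specified case, see Hairault, Robert and Rousseau (2022) and Ascolani (2026).

**Lemma 2**

*(a) For $j\le k$, the constraints on $G_j$ in $\mathcal B(\epsilon)$ have $\mathcal D_j$-probability at most $C\epsilon^{d+p\beta_j}$.*

*(b) $Z\asymp r^\gamma$. For each fixed $\Lambda>0$, the restriction of $\Pi$ to $\mathcal T(\Lambda r)$ lies between positive constant multiples of the normalised restriction of $\mathbb L$.*

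*(c) For each $\zeta>0$ there is $\Lambda$ such that $\Pi(\mathcal T(\Lambda r))\ge1-\zeta$ for large $n$.*

**Proof.** Let $G\sim\mathcal D_j$ and $\beta=\beta_j$, and let $a(G)$ be the largest weight of $G$. In (7), $s\ge t|\xi-\theta_j^*|^2$, so $\mathbf P(s(G)\le y)\le Cy^{1/2}$.

If $a(G)\le1/(2q)$, the first $q$ sticks have total length at most $1/2$. This has the probability that a Poisson variable of mean $\beta\log2$ is at least $q$. So $a(G)$ has all negative moments.

Consider the event that the constraints hold and $1-a(G)\ge y_0\epsilon^p$. Apply (7) to the largest atom, writing $G=(1-t)G'+t\delta_\xi$. The constraint on the mean confines $\xi$ to a ball of radius $\epsilon/t$. So the event has probability at most
$$C\epsilon^d\,\mathbf E\int t^{-1-d}(1-t)^{\beta-1}\,\mathbf 1\{t\ge(1-t)a(G'),\ (1-t)s(G')\le\epsilon^p,\ 1-t\ge y_0\epsilon^p\}\,dt.$$
The range $t\ge1/2$ contributes at most $C\epsilon^{p\beta}\int_{y_0}^\infty y^{\beta-1}\min(1,y^{-1/2})\,dy$ to the expectation. The range $t<1/2$ contributes at most $C\,\mathbf E[a(G')^{-d};\,s(G')\le2\epsilon^p]\le C\epsilon^{p/3}$, by Hölder's inequality. Since $\beta\le1/4$, the probability is at most
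$$C\epsilon^{d+p\beta}\{(1+y_0)^{-1/4}+\epsilon^{1/12}\}.\tag{8}$$
Taking $y_0=0$ proves (a). Consequently, for all $\epsilon>0$,
$$\mathbb L(N\le\epsilon,\ |\mu|\le2)\le C\epsilon^\gamma.\tag{9}$$

Now $\Pi(1/2\le|\mu|\le2)\to1$. Summing (6) and (9) over dyadic ranges of $N$ gives $Z\le Cr^\gamma$. On $\mathcal T(\Lambda r)$, $\ell$ is bounded by (6). This proves (b).

The same sum shows that $\Pi(N>\Lambda'r)\le\zeta/2$ for a large $\Lambda'$. Apply (8) with $\epsilon=b\Lambda'r$ and $y_0$ large. Outside a further set of probability $\zeta/2$, we get $1-a(G_j)<y_0\epsilon^p$ for all $j\le k$. Such measures in $\mathcal B(\epsilon)$ lie in $\mathcal T(\Lambda r)$ for a suitable $\Lambda$. $\diamond$

Call a measure *pure in cell $j$* if $G_j$ is a point mass. Each new atom that must be placed accurately will cost a factor $\epsilon^{-d}$. It is therefore essential that the fit can be improved with only one.

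**Lemma 3** *If $\eta$ is small enough, there are $c_1,\Lambda_0,\epsilon_0>0$ with the following property. Let $\mu$ charge every cell, and let $\epsilon/2<N(\mu)\le\epsilon$ with $\Lambda_0r\le\epsilon\le\epsilon_0$. Then for some $j\le k$ there is a measure $\nu$, pure in cell $j$ and with the shapes of $\mu$ in all other cells, such that*
$$N(\nu)\le2\epsilon,\qquad\ell(\nu)\ge\ell(\mu)+c_1n\epsilon^2.$$

**Proof.** Here $c,C,c_1,t_0$ do not depend on $\eta$. The directions $\sigma_j=w_j\delta_{\theta_j^*}-\mu|_{\Theta_j}$ sum to $G^*-\mu$, and $\|\sigma_j\|_*\le C\epsilon$. By concavity and (6), one of them has $\sigma_j(D_\mu)\ge c\epsilon^2$. By (4), for a small constant $t_0$, the measure $\tilde\mu=\mu+t_0\sigma_j$ satisfies $\ell(\tilde\mu)\ge\ell(\mu)+2c_1n\epsilon^2$. Also $N(\tilde\mu)\le\epsilon$, and only the shape of cell $j$ has changed.

We now make cell $j$ pure, and imitate its spread by adding mass to nearby cells. Put the origin at $\theta_j^*$ and write $\tilde\mu|_{V_j}=u\tilde G$. Let $\tilde G$ have mean $m$ and covariance $\sum_{i\le d}\lambda_ie_ie_i^\top$, with the $e_i$ orthonormal. Put $\lambda=\sum\lambda_i\le\eta^4$ and $\tilde s=|m|^2+\lambda$. Then $u\ge t_0w_j$ and $u\tilde s\le\epsilon^p$.

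Choose cells $V_{l(i)}$ lying within $\eta^2$ of $\eta e_i$. Obtain $\nu$ from $\tilde\mu$ by replacing $\tilde G$ with
$$\hat G=(1-\lambda\eta^{-2})\,\delta_\xi+\sum_i\lambda_i\eta^{-2}G_{l(i)},$$
where $\xi$ is chosen so that $\hat G$ has mean $m$. Then $|\xi-m|\le C\lambda/\eta\le C\eta\sqrt{\tilde s}$. In particular $\xi\in V_j$ if $\epsilon_0$ is small.

The measures $\hat G$ and $\tilde G$ have equal mass and mean. Their second moments differ by at most $C\eta\tilde s$, and their third absolute moments are at most $C\eta\tilde s$. Hence $\|\nu-\tilde\mu\|_*\le C\eta\epsilon^p$ and $N(\nu)\le2\epsilon$. Since $\psi=0$ when $p=1$, (5) gives $|\ell(\nu)-\ell(\tilde\mu)|\le C\eta n\epsilon^2$ in both cases. Take $\eta$ with $C\eta\le c_1$. $\diamond$

The cells are now fixed, and we shrink $\epsilon_0$ when needed. For a bounded Borel function $h$ on $\Theta^n$ and any nonzero $\mu$, let $H(\mu)$ and $v(\mu)$ be the mean and variance of $h$ when the $\theta_i$ are independent with laws $f_i\,d\mu/\mu(f_i)$. Put
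$$H'(\mu,\xi)=\frac d{dz}H(\mu+z\delta_\xi)\Big|_{z=0},\qquad\Gamma(\mu)=|\mu|\int H'(\mu,\xi)^2\mu(d\xi).$$
This is the squared gradient associated with the Fleming–Viot process (see Stannat, 2000).

For bounded $\phi$, the integral $\int\phi H'\,d\mu$ is the covariance of $h$ with $\sum_i\phi(\theta_i)$. That sum has variance at most $\mu(\phi^2)\sum_iU(x_i)/|\mu|$. Taking $\phi=H'$ gives $\Gamma\le Cnv$. Also, Efron–Stein given $\mu$ shows that $\Pi(v)\le\langle h,\mathcal Lh\rangle$. With (2), we have
$$\operatorname{Var}_\pi h=\Pi(v)+\operatorname{Var}_\Pi H,\qquad\Pi(v)\le2\mathcal E(h),\qquad\Gamma\le Cnv.\tag{10}$$

We control $H$ by two moves, both of which rely on $\beta_l<1$. The first empties a cell. Let its mass $u$ have density proportional to $u^{\beta-1}$ on $[0,y]$. Let $g(u)$ be $H$ with everything else fixed, and suppose $|\mu|\ge1/2$. Then $ug'(u)^2\le C\Gamma$, so
$$\mathbf E\{g(u)-g(0)\}^2\le\int_0^yz^{-\beta}dz\int_0^yz^\beta g'(z)^2dz\le Cy\,\mathbf E\Gamma.\tag{11}$$
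Note that $g(0)$ does not depend on the shape of that cell.

The second move replaces the whole content of a cell by one new atom.

**Lemma 4** *Let $j\le k$, let $\epsilon$ be small, and let $Q$ be the normalised restriction of $\mathbb L$ to $\mathcal B(\epsilon)$. Take independently $\mu\sim Q$, masses $u_l'$ uniform on the ranges allowed by $\mathcal B(\epsilon)$, and $\xi$ from $G_0$ conditioned on $|\xi-\theta_j^*|\le\epsilon$. Let $\nu$ have masses $u'_l$, shape $\delta_\xi$ in cell $j$, and the shapes of $\mu$ elsewhere. Then*
$$\mathbf E\big[e^{\min\{\ell(\mu),\ell(\nu)\}}\{H(\mu)-H(\nu)\}^2\big]\le C\epsilon^{-d}(1+\epsilon\log n)\,Q(e^\ell\Gamma).$$

**Proof.** For $0\le t\le1$ put
$$\bar t=\frac{tu_j}{tu_j+(1-t)u_j'},\qquad\tilde t=\min(\bar t,n\bar t^{\,2}).$$
Then $\bar t\asymp t$, $1-\bar t\asymp1-t$ and $d\bar t/dt\asymp1$. In cell $j$, let $\mu_t$ equal $(1-\bar t)u_jG_j+\bar tu_j'\delta_\xi$, which has shape $(1-t)G_j+t\delta_\xi$. In any other cell, let it equal $\{(1-\tilde t)u_l+\tilde tu_l'\}G_l$.

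This path joins $\mu$ to $\nu$ inside $\mathcal B(\epsilon)$. It stays within $C/n$ of the straight segment in total variation. By concavity and (4), $\ell(\mu_t)\ge\min\{\ell(\mu),\ell(\nu)\}-C$.

The velocity of the path is a bounded multiple of $\delta_\xi$ plus a measure $\phi\,\mu_t$. The old content of cell $j$ contributes at most $C/(1-t)$ to $\mu_t(\phi^2)$. Another cell $l\le k$ contributes at most $C$. A cell $l>k$ contributes at most $(d\tilde t/dt)^2\{u_l'/\tilde t+u_l/(1-\tilde t)\}$. Hence
$$\Big|\frac d{dt}H(\mu_t)\Big|^2\le C\Big\{\frac1{1-t}+\epsilon\min(n,1/t)\Big\}\{H'(\mu_t,\xi)^2+\Gamma(\mu_t)\}.$$
By Cauchy–Schwarz, since $\beta_j<1$,
$$\{H(\mu)-H(\nu)\}^2\le C(1+\epsilon\log n)\int_0^1\{H'(\mu_t,\xi)^2+\Gamma(\mu_t)\}(1-t)^{\beta_j-1}dt.\tag{12}$$

For fixed $t$, the masses of $\mu_t$ are independent of the shapes and of $\xi$. We claim that their joint law is at most $C$ times their law under $Q$. The mass of cell $j$ has reciprocal $(1-t)/u_j+t/u_j'$, so its density is at most $C/\epsilon$. Given $u_j$ and $u_j'$, the other masses are independent, and those with $l\le k$ also have density at most $C/\epsilon$.

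For $l>k$, rescale the range to $[0,1]$. The density at $z$ is at most $2$ if $\tilde t\ge1/2$. Otherwise it is at most $2\{z^{\beta_l}-(z-\tilde t)_+^{\beta_l}\}/\tilde t$. Both bounds are at most $2z^{\beta_l-1}$, which proves the claim.

Multiply (12) by $e^{\min\{\ell(\mu),\ell(\nu)\}}\le Ce^{\ell(\mu_t)}$ and take expectations. The law of $\xi$ is at most $C\epsilon^{-d}\alpha$. By the claim and (7), the result is at most
$$C\epsilon^{-d}(1+\epsilon\log n)\,Q\Big(e^\ell\Big\{\int H'^2\,dG_j+\Gamma\Big\}\Big).$$
Finally $\int H'^2dG_j\le C\Gamma$, since $u_j\ge w_j/2$. $\diamond$

**Proof of Theorem 2.** For the upper bound, by (10) it suffices to prove that
$$\operatorname{Var}_\Pi H\le Cn^{d/2}\,\Pi(\Gamma).\tag{13}$$
We combine a local inequality with estimates outside a central set, a scheme familiar from Bakry et al. (2008). Let $\Lambda\ge\Lambda_0$ be a constant, to be chosen after Step 3.

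*Step 1: the centre.* Let $Q$ be the normalised restriction of $\m L$ to $\mathcal B(b\Lambda r)$, where $\ell$ is bounded by (6). Here and below $\m L$ stands for $\mathbb L$. The cells are independent under $Q$, so Efron–Stein applies.

The term for a cell $l>k$ is at most $CQ(\Gamma)$, by (11). The term for a cell $j\le k$ is at most $Cn^{d/2}Q(\Gamma)$, by Lemma 4, because $\nu$ does not depend on the content of that cell. Subtract a constant from $H$ so that $Q(H)=0$. Then
$$\Pi(H^2;\,N\le\Lambda r)\le C_\Lambda\,n^{d/2}\,\Pi(\Gamma).\tag{14}$$

*Step 2: the shells.* Let $\Lambda_0r\le\epsilon\le\epsilon_0$ and $j\le k$. Take $Q$, $\mu$ and $\nu$ as in Lemma 4, for the box $\mathcal B(4b\epsilon)$, and condition on the shapes $G_l$, $l\ne j$. Let $\hat\ell$ be the maximum of $\ell$ over measures in $\mathcal B(2b\epsilon)$ which have these shapes and are pure in cell $j$. If there are none, put $\hat\ell=-\infty$.

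Let $\mathcal S_j$ be the part of $\mathcal B(4b\epsilon)$ where $\ell\le\hat\ell-c_1n\epsilon^2$. By Lemma 3, the sets $\mathcal S_j$ cover the shell $\{\epsilon/2<N\le\epsilon\}$, up to a null set.

Call a measure *good* if $\ell\ge\hat\ell-c_1n\epsilon^2/2$. We claim that $\mu$ and $\nu$ are each good with conditional probability at least $c$. Let the maximiser have masses $\hat u_l$ and atom $\hat\xi$. Consider the measures with the given shapes such that

* $|u_l-\hat u_l|\le\zeta\epsilon$ for $l\le k$, and $|u_l-\hat u_l|\le\zeta\epsilon^p$ for $l>k$;
* $G_j=(1-y)\delta_\xi+yG'$, with $|\xi-\hat\xi|\le\zeta\epsilon$ and $y\le\zeta\epsilon^p$.

Their difference $\sigma$ from the maximiser satisfies $\|\sigma\|_*\le C\zeta\epsilon$ and $|\sigma(\psi)|\le C\zeta\epsilon^2$. For a small constant $\zeta$, they lie in $\mathcal B(4b\epsilon)$ and are good, by (5). They clearly have probability at least $c$ under the law of $\nu$. The same holds for $\mu$, because (7) gives these shapes $\mathcal D_j$-probability at least $c\epsilon^{d+p\beta_j}$, which matches Lemma 2(a). This proves the claim.

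Let $\mu''$ be a conditionally independent copy of $\mu$. If $\mu\in\mathcal S_j$ and both $\nu$ and $\mu''$ are good, then
$$\begin{aligned}e^{\ell(\mu)}H(\mu)^2\le{}&3e^{\min\{\ell(\mu),\ell(\nu)\}}\{H(\mu)-H(\nu)\}^2\\&+3e^{\min\{\ell(\mu''),\ell(\nu)\}}\{H(\mu'')-H(\nu)\}^2+3e^{-c_1n\epsilon^2/2}e^{\ell(\mu'')}H(\mu'')^2.\end{aligned}$$
Take expectations, use the claim and Lemma 4, and sum over $j$. With $C$ independent of $\Lambda$, we get
$$\Pi(H^2;\,\epsilon/2<N\le\epsilon)\le C\epsilon^{-d}(1+\epsilon\log n)\,\Pi(\Gamma)+Ce^{-c_1n\epsilon^2/2}\,\Pi(H^2).\tag{15}$$

*Step 3: the far region.* Let $N(\mu)>\epsilon_0/2$, and let $c_2$ be a small constant. The event $\big||\mu|-1\big|>c_2$ is independent of $H$ and has probability $o(1)$.

Off this event, concavity and (6) give $(G^*-\mu)(D_\mu)\ge c$, while $\mu(D_\mu)=1-|\mu|$. So $D_\mu(\theta_j^*)\ge c/2$ for some $j$. By (4), there are a constant $z_0>0$ and a ball of fixed radius about $\theta_j^*$ such that $D_{\mu+z\delta_\xi}(\xi)\ge c/4$ for $\xi$ in the ball and $z\le2z_0$. For such $\xi$, and $z\in[z_0,2z_0]$,
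$$(e^{\ell}H^2)(\mu)\le2e^{-cz_0n/4}(e^\ell H^2)(\mu+z\delta_\xi)+4z_0\int_0^{2z_0}e^{\ell(\mu+y\delta_\xi)}H'(\mu+y\delta_\xi,\xi)^2dy.$$
Integrating over $\xi$, $z$ and $\mu$, and using (3), we obtain
$$\Pi(H^2;\,N>\epsilon_0/2)\le C\,\Pi(\Gamma)+o(1)\,\Pi(H^2).\tag{16}$$

Add (14), (16), and (15) for $\epsilon=2^i\Lambda r\le\epsilon_0$, $i\ge1$. The coefficients of $\Pi(\Gamma)$ sum to $O(n^{d/2})$. For large $\Lambda$ and $n$, those of $\Pi(H^2)$ sum to at most $1/2$. This proves (13).

*Step 4: the lower bound.* Write $w=w_1$. Take $\lceil4/w\rceil$ disjoint balls of radius $r$ within distance $Cr$ of $\theta_1^*$. For one such ball $O$, let $nwY$ be the size of the largest cluster with value in $O$, or $0$ if there is none. Let $h$ be $0$ for $Y\le1/2$, $1$ for $Y\ge2/3$, and linear in between. At most $2/w$ clusters have more than $nw/2$ members, so we can choose $O$ with $\pi(h>0)\le1/2$.

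Given $\theta_1,\dots,\theta_n$, Chebyshev's inequality shows that, with probability $1-O(1/n)$, both $|\mu|\in[1/2,2]$ and
$$\sup_\xi\big|\mu(\{\xi\})-n^{-1}\#\{i:\theta_i=\xi\}\big|\le w/20.$$
Lemma 2(b) therefore gives $\pi(h=1)\ge c$, and so $\operatorname{Var}_\pi h\ge c/2$.

An update changes $h$ by at most $C/n$, and only when $0.45\le Y\le0.7$. In that case $\mu$ has, with high conditional probability, an atom in $O$ of weight between $0.4w$ and $0.75w$. By (3) and (6),
$$\pi(0.45\le Y\le0.7)\le\frac CZ\int_O\int_{0.4w}^{0.75w}\int_{|\mu|\le2}e^{-cnN(\mu+z\delta_\xi)^2}\,\mathbb L(d\mu)\,dz\,\alpha(d\xi).$$
Here $N(\mu+z\delta_\xi)\ge N(\mu+z\delta_{\theta_1^*})-Cr$. As a function of $\mu$, $N(\mu+z\delta_{\theta_1^*})$ is just $N$ with $w_1$ replaced by $w-z\ge w/4$. The proof of (9) holds uniformly for these weights. So the inner integral is at most $Cr^\gamma$, and the probability is at most $C\alpha(O)\le Cr^d$. Therefore
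$$\mathcal E(h)\le\langle h,\mathcal Lh\rangle\le Cn\cdot n^{-2}\cdot r^d=Cn^{-1-d/2}.\tag{17}$$

*Step 5: arbitrary starts.* Fix a starting state and put $\zeta=n^{-d-4}$. Start a second chain in the same configuration, with each cluster value moved independently to a uniform point of $\Theta$ within distance $\zeta$. By (1) and $\prod_iU(x_i)\le C^n$, its initial law is at most $e^{Cn\log n}\pi$. By the bound on $T_A$, it is within $1/20$ of $\pi$ after $t_n$ sweeps, if the constant in $t_n$ is large.

Couple the chains so that they copy the same index, or draw the same fresh value, whenever possible. Until this fails, their weights $f_i(\theta_l)$ agree up to a factor $e^{C\zeta U(x_i)}$. So the chance of a failure in $t_n$ sweeps is at most $Cnt_n\zeta=o(1)$. If there is no failure, the chains end in the same state unless the second one still holds an initial value.

Each $\log f_I$ is $Cn$-Lipschitz. Hence under $\pi$, given the configuration, each cluster value has density at most $Cn^d$. The $\pi$-probability of a value within $\zeta$ of an initial value is thus at most $Cn^{d+2}\zeta^d=o(1)$. So every start is within $1/4$ of $\pi$ at time $t_n$. Submultiplicativity completes the proof. $\diamond$

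We can now compare the algorithms from the same initial laws.

**Theorem 3** *Assume (H1)–(H3), and let $\delta>0$. There is $W_0$ such that, for fixed $W\ge W_0$ and $0<\omega\le1/4$, there are $c,C>0$ with the following property. For all large $n$, with probability at least $1-\delta$,*
$$c\,n^{1+d/2}\le\tau_A(W,\omega)\le C\,n^{1+d/2},\qquad c\,n^{1-p/2}\le\tau_B(W,\omega)\le C\,n^{1-p/2}.$$

**Proof.** The upper bound for A follows from Theorem 2.

For B, let $h$ be a function of the configuration. Let $Q$ be the normalised restriction of $\mathbb L$ to $\mathcal T(\Lambda r)$. Given $\mu$, $h$ depends only on which atom each index selects. Thus $H$ is a smooth function of the location $\xi_j$, ignoring the null set on which $\xi_j$ meets another atom. Its gradient is the covariance of $h$ with $\sum_i\mathbf 1\{\theta_i=\xi_j\}\nabla\log f_i(\xi_j)$, and so has square at most $Cnv$. By (10), the same bound holds for the derivative in $z_j$.

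Apply Efron–Stein under $Q$. For $(z_j,\xi_j)$, use the Poincaré inequality on a convex set of diameter $Cr$. For each cell of $\mu'$, use (11). This gives
$$\operatorname{Var}_QH\le C(r^2+r^p)\,n\,Q(v).$$
By Lemma 2(b), (c) and (10), for each $\zeta>0$,
$$\operatorname{Var}_\pi h\le C_\zeta\,n^{1-p/2}\,\mathcal E(h)+\zeta\,(\sup h-\inf h)^2.$$

Let $h_t=(RA)^th_0$ be the density of the chain at time $t$. For $t\ge1$ it is a function of the configuration, with values in $[0,W]$. Also $\operatorname{Var}_\pi h_t-\operatorname{Var}_\pi h_{t+1}\ge\mathcal E(h_t)$. So one of $h_1,\dots,h_t$ has $\mathcal E\le W^2/t$. Since the variances decrease,
$$\operatorname{Var}_\pi h_t\le W^2\{C_\zeta n^{1-p/2}/t+\zeta\}.$$
Taking $\zeta=\omega^2/W^2$ proves the upper bound.

For the lower bounds, suppose that $0\le h\le1$, $\pi(h>0)\le1/2$ and $\pi(h=1)\ge c$. For algorithm B, suppose also that $h=Rh$. In stationarity, the mean squared change of $h$ over $t$ sweeps is at most $2t\mathcal E(h)$. So the chain started from $\pi(\cdot\mid h=1)\le\pi/c$ is at distance at least $1/2-2t\mathcal E(h)/c$ from $\pi$. With (17), this settles A. Taking $t=0$ in the same example gives $\tau_B\ge1$, which settles B when $p=2$.

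For $p=1$, let $Y\sqrt n$ be the number of indices outside the $k$ largest clusters. Given $\mu\in\mathcal T(\zeta r)$, the mean of $Y$ is at most $C\zeta$. So $\pi(Y\le1)\ge c$, by Lemma 2(b) with $\zeta$ small.

The same lemma shows that, with probability at least $c$, $\mu$ has mass above $4r$ outside its $k$ largest atoms. Given a state with $Y<3$, that event has probability $o(1)$. So $\pi(Y\ge3)\ge c$ as well.

Hence one of $\min\{1,(2-Y)_+\}$ and $\min\{1,(Y-2)_+\}$ meets the conditions on $h$. An update changes it by at most $r$, and only when $Y\le4$. To lower $Y$, the update must pick an index outside some set of $k$ largest clusters, which then has probability at most $Cr$. By reversibility, $\mathcal E(h)\le Cn\cdot r^2\cdot r=Cr$. $\diamond$

## 4 Examples.

**(a) Normal means.** Let $f(\cdot\mid\theta)$ be the $N(\theta,I_d)$ density. Let $F$ have a density and exponential moments of all orders, so that (H1) holds. We check that (H2) then implies (H3).

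The left side of (H3) equals $G(\psi)+\int\{y-\log(1+y)\}\,dF$, where $y=f(\cdot\mid G)/f(\cdot\mid G^*)-1$. The integrand is at least $y^2/(2U)$. If (H3) failed, Fatou's lemma would give a weak-$*$ limit $\sigma$ of the functionals $(G-G^*)/\{\Delta(G)+s(G)\}$ such that $\sigma(f(x\mid\cdot))=0$ for $F$-almost all $x$. By analyticity this holds for all $x$. So $\sigma$ annihilates every polynomial times $e^{-|\theta|^2/2}$, and $\sigma=0$.

On the other hand, $\Delta(G)+s(G)\le C\max_i|(G-G^*)(\phi_i)|$ for finitely many fixed polynomials $\phi_i$. Indeed, $\prod_j|\theta-\theta_j^*|^2$ controls $s$. Hermite interpolants at the atoms approximate $\mathbf 1_{\Theta_j}$ and $(\theta-\theta_j^*)\mathbf 1_{\Theta_j}$ to within $C\rho^2$, and so control $\Delta$. Thus $\sigma\ne0$, a contradiction.

Theorems 2 and 3 therefore apply to data from every finite mixture of this kernel with interior means. On the line, the warm-start times are of order $n^{3/2}$ sweeps for A and $n^{1/2}$ for B.

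For a misspecified example, let $F$ be uniform on $[-1,1]^d\subset\Theta$. With $G^*=\delta_0$, the inequality $\sinh t/t\le e^{t^2/6}$ gives $\psi\ge1-e^{-|\theta|^2/3}$, so $p=2$. From a warm start, B needs a bounded number of sweeps, while A needs order $n^{1+d/2}$.

Finally, take arbitrary data in $\Theta$. Then $\kappa$ is bounded. Each $f_I$ is a multiple of a normal density with covariance $I_d/|I|$ centred in $\Theta$, so $S\le Cn^{d/2}$. Theorem 1 gives $T_A\le Cn^{1+d/2}T_B$, uniformly over the data.

**(b) Binomial empirical Bayes.** Let the kernel be binomial with $m$ trials, and let $\Theta$ be a closed interval inside $(0,1)$. Suppose that the data come from a mixture with $k\le m/2$ interior atoms. The kernels span the polynomials of degree at most $m$, and the $\phi_i$ above have degree at most $2k$. The same argument proves (H3). The warm-start times are again $n^{3/2}$ and $n^{1/2}$.

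## 5 Final remarks.

Under (H1)–(H3), omitting the update of the cluster values multiplies the warm-start running time by a factor of order $n^{(d+1)/2}$ for a well-specified kernel, and $n^{1+d/2}$ for a misspecified one. With no model for the data, Theorem 1 bounds the loss in relaxation time.

Several questions are left open. From the worst starting state, we locate the mixing time of A only between $n^{1+d/2}$ and $n^{2+d/2}\log n$ sweeps. Our sharp result for B concerns warm starts, and does not determine $T_B$. The constants are not explicit.

We have also kept $M$ and $G_0$ fixed and used only random scans. The hypotheses exclude base measures with unbounded support and best fits with infinitely many atoms. They also exclude normal mixtures in which both means and variances are mixed, where different exponents may well appear.
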